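# Fixed-Time Solution of Monotone Lipschitz MVIPs Under Any Relative Error Below One

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A sampled-data dynamical system with memory is constructed that solves mixed variational inequality problems (MVIPs) in $\mathbb{R}^n$ exactly and in a fixed time, although it observes the proximal residual only up to an adversarial relative error $\rho$. The problem is assumed to have a solution, and its operator is assumed to be monotone with a known Lipschitz constant. Neither strong monotonicity nor an error bound is required. With a suitable proximal step, every $\rho<1$ is tolerated, and this range cannot be enlarged. The speed is bounded in terms of the initial distance to the solution set alone. The settling-time bound is independent of the initial condition and of the instance, and is of the form $\exp(O(n^3\log 2n))$ for fixed $\rho$. When $\rho$ and the normalized proximal step are below a small multiple of $1/(n^3\log 2n)$, a second system settles in time $O(n^2\log 2n)$. Under the same speed bound, time of order $\sqrt n$ is necessary for deterministic schemes whenever $\rho>0$. Finally, for fixed $n$ and $\rho<1$, the first system attains residual $\epsilon$ after a number of evaluations that is polylogarithmic in $1/\epsilon$.**

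*Index Terms*—**Mixed variational inequality problem; Fixed-time stability; Relative error; Quantized feedback; Sampled-data systems**

## I. Introduction

Fixed-time stability [1] asks that an equilibrium be reached exactly, within a time that is bounded over all initial conditions. Gradient flows with this property were designed in [2]. Garg, Baranwal, Gupta and Benosman [3] obtained it for strongly monotone, Lipschitz MVIPs, by multiplying the proximal residual by a state-dependent gain. Such a rescaling was later shown to apply to exponentially stable Lipschitz dynamics with a growth condition [4]. Non-monotone equations $F(x)=0$ have been treated under a uniform condition that makes $\|F\|^2$ a Lyapunov function [5]. Each of these designs needs a quantitative regularity property of the problem.

An implementation does not see the exact residual. Rounding, logarithmic quantization and unknown sensor gains produce errors proportional to the measured quantity [6], [7], [8]. A scalar gain cannot repair such errors, since it leaves the orbits unchanged. For operators with strong monotonicity modulus $\mu$ and Lipschitz constant $L$, the critical relative error is of order $\mu/L$ for gradient descent-ascent and of order $\sqrt{\mu/L}$ for the extragradient method [9]. Both margins vanish as the conditioning deteriorates. This paper asks how much error fixed-time convergence can withstand when the conditioning is not restricted at all.

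If the speed is bounded, finite-time convergence requires a trajectory of finite length. Steepest descent curves of convex functions with a minimizer have finite length [10], but bounded curves satisfying an angular relaxation of the underlying condition need not [11]. Algorithms for chasing nested convex bodies [12]–[15] bound the length when exact separating half-spaces are supplied, and a monotone operator supplies such half-spaces [16], [17]. Thus the tools for the error-free case are known. Under relative errors they no longer apply directly. The measured field need not be monotone, its half-spaces may exclude every solution, and its flow may be repelled by the solution. Nor can it be treated as a general Lipschitz field, since finding an $\epsilon$-zero of such a field takes polynomially many evaluations in $1/\epsilon$ even in fixed dimension [18].

The contributions are as follows.

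(i) For every $\rho<1$, one sampled-data system solves all solvable monotone $L$-Lipschitz MVIPs in $\mathbb{R}^n$ in a fixed time and with bounded speed (Theorem 1). The proximal step $\lambda$ must satisfy $\rho^2+\lambda^2L^2<1$. The proof uses the convexity of the set of *operators* consistent with the measurements, in place of the convexity of the set of possible solutions. In fixed dimension, the system is also an iterative method of polylogarithmic evaluation complexity (Corollary 1).

(ii) If $\rho+\lambda L$ is below a small multiple of $1/(n^3\log 2n)$, the settling time can be made $O(n^2\log 2n)$, with $O(n^3)$ real state variables (Theorem 2). Some growth with $n$ is unavoidable (Proposition 3).

No earlier fixed-time guarantee for all monotone Lipschitz problems under a positive relative error appears to be known. The systems below are hybrid systems with memory, and the constants in (i) are very large. Theorem 1 determines which error levels can be tolerated, and is not proposed as a practical method.

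Throughout, $\|\cdot\|$ is the Euclidean norm. For an affine subspace $E$ and $z\in E$, let $B_E(z,R):=\{x\in E:\|x-z\|\le R\}$. The orthogonal projection onto a linear subspace $V$ is denoted by $\Pi_V$. An $h$-net of a set is a subset within distance $h$ of each of its points. A ball or sphere of radius $R$ in a $k$-dimensional space has an $h$-net with at most $(1+2R/h)^k$ elements, and nets are always chosen of this size.

## II. Problem Description

Let $g:\mathbb{R}^n\to\mathbb{R}\cup\{\infty\}$ be proper, lower semi-continuous and convex, and let $F:\mathbb{R}^n\to\mathbb{R}^n$. The MVIP asks for a point $x^*$ with

$$\langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\text{for all }x\in\mathbb{R}^n.\tag{1}$$

For $\lambda>0$, its solutions are the zeros of the proximal residual [3, Lemma 3]

$$r(x):=x-\operatorname{prox}_{\lambda g}(x-\lambda F(x)).$$

**Assumption 1.** *The operator $F$ is monotone and $L$-Lipschitz, and the solution set $\mathcal S$ of (1) is non-empty.*

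**Assumption 2.** *The problem is accessible only through samples taken at the current state. A sample at $x$ returns a vector $u$ with*

$$\|u-r(x)\|\le\rho\|r(x)\|.\tag{2}$$

The error is otherwise arbitrary. It may depend on the entire history, and it may differ between two samples at the same point.

**Remark 1.** *Very coarse sensors satisfy (2) with $\rho<1$. Suppose that $u$ keeps only one coordinate of $r(x)$ of largest modulus, rounded toward zero to a signed power of two. Then $\langle r(x),u\rangle\ge\|u\|^2\ge\|r(x)\|^2/(4n)$, so (2) holds with $\rho^2=1-1/(4n)$. Likewise, let $K$ be an unknown time-varying matrix with $\langle Kv,v\rangle\ge a\|v\|^2$ and $\|K\|\le b$, where $a>0$. Then $u=ab^{-2}Kr(x)$ satisfies (2) with $\rho^2=1-a^2/b^2$.*

A *scheme* is a deterministic rule that knows $n$, $\rho$ and $\lambda L$ and starts at $x_0$ with empty memory. From the samples taken so far, it selects a polygonal path to the next sampling point and a speed along that path. If the sampling instants accumulate in finite time and the path converges, the state is held at the limit thereafter.

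**Definition 1.** *A scheme is **fixed-time stable with bound $T$** if the following hold for every instance, every admissible choice of errors and every $x_0$, where $d:=\operatorname{dist}(x_0,\mathcal S)$:*

*(i) The speed satisfies $\|\dot x(t)\|\le1+4d^2$.*

*(ii) The length of the trajectory is at most $Td$.*

*(iii) For $t\ge T$, the state $x(t)$ is constant and belongs to $\mathcal S$.*

Condition (i) excludes the trivial device of compressing an infinite horizon into a finite one. Condition (ii) gives Lyapunov stability, since it implies $\|x(t)-x^*\|\le(1+T)\|x_0-x^*\|$ for all $x^*\in\mathcal S$.

**Problem 1.** *Determine the values of $\rho$ for which, with a suitable $\lambda$, a fixed-time stable scheme exists under Assumptions 1 and 2.*

**Remark 2.** *No rescaling of the measured residual solves Problem 1 for any $\rho>0$. Let $g=0$ and $F(x)=\mu x+Qx$, where $Q$ is the rotation of $\mathbb{R}^2$ by $\pi/2$ and $0\le\mu<\rho$. The measurement $u=r(x)-\rho\lambda x$ satisfies (2), and $\langle u,x\rangle<0$ for $x\ne0$. Hence $\|x\|$ is non-decreasing along $\dot x=-\sigma u$ for every gain $\sigma\ge0$, including the gain of [3].*

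## III. Preliminaries

From now on, let $\ell:=\lambda L$, and assume $\rho^2+\ell^2<1$ unless stated otherwise. This is equivalent to

$$\theta:=\arcsin\rho+\arcsin\ell<\pi/2.$$

Set

$$c:=\frac{(1-\rho)(1-\ell)}{(1+\rho)(1+\ell)}\cos\theta\in(0,1].\tag{3}$$

**Lemma 1.** *There is an operator $A:\mathbb{R}^n\to\mathbb{R}^n$ with zero set $\mathcal S$ such that*

$$\langle A(x)-A(x'),x-x'\rangle\ge\|A(x)-A(x')\|^2\quad\text{for all }x,x',\tag{4}$$

*and such that every sample $(x,u)$ satisfies*

$$\|A(x)\|\le\|u\|,\qquad\langle A(x),u\rangle\ge c\|u\|^2.\tag{5}$$

*If $u\neq0$, the angle between $u$ and $A(x)$ is at most $\theta$.*

*Proof:* The operator $F+\partial g$ is maximal monotone. Hence its resolvent $J:=(I+\lambda(F+\partial g))^{-1}$ is non-expansive, and $W:=I-J$ satisfies (4) and vanishes exactly on $\mathcal S$ [19].

The point $y=x-r(x)$ satisfies $y=J(x+\lambda F(y)-\lambda F(x))$. Therefore

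$$\|W(x)-r(x)\|=\|y-J(x)\|\le\ell\|r(x)\|.$$

Together with (2), this bounds the angle between $u$ and $W(x)$ by $\theta$, and gives

$$\frac{1-\ell}{1+\rho}\|u\|\le\|W(x)\|\le\frac{1+\ell}{1-\rho}\|u\|.$$

The operator $A:=\frac{1-\rho}{1+\ell}W$ has all the required properties. ■

By (5), $u=0$ if and only if $x\in\mathcal S$. All procedures below halt permanently at such a sample, so recorded samples have $u\ne0$. The next lemma is due to Minty [20].

**Lemma 2.** *Let $(w_i,f_i)$ be finitely many pairs with $\langle f_i-f_j,w_i-w_j\rangle\ge0$ for all $i,j$. Then some $p$ in the convex hull of the $w_i$ satisfies $\langle f_i,w_i-p\rangle\ge0$ for all $i$.*

*Proof:* For a probability vector $\pi$ and $p=\sum_j\pi_jw_j$,

$$\sum_i\pi_i\langle f_i,w_i-p\rangle=\frac12\sum_{i,j}\pi_i\pi_j\langle f_i-f_j,w_i-w_j\rangle\ge0.$$

The claim follows from the minimax theorem. ■

The schemes are assembled from procedures that start at a given center $z$. A procedure *returns* if it finishes after finitely many steps and goes back to $z$. It *succeeds* if it samples a solution, or if it runs forever along a path that converges to a solution.

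**Definition 2.** *A **search with constant $\Lambda$** is a procedure with the following properties, for every center $z$ and radius $R>0$. Its path has length at most $\Lambda R$. It either returns or succeeds. It does not return if $\operatorname{dist}(z,\mathcal S)\le R$.*

**Lemma 3.** *A search with constant $\Lambda$ yields a fixed-time stable scheme with bound $T=4\Lambda$.*

*Proof:* Take a sample $u_0$ at $x_0$, and suppose that $u_0\neq0$. Set $R_j:=2^jc\|u_0\|$. By (4) and (5), $R_0\le\|A(x_0)\|\le d$. For $j=0,1,\dots$, run the search with center $x_0$ and radius $R_j$, at speed $1+R_j^2$.

One of these searches succeeds, at the latest the first one with $R_j\ge d$. All radii used are therefore smaller than $2d$. This proves the speed bound and bounds the total length by $4\Lambda d$. The total time is at most $\Lambda\sum_j\min\{R_j,1/R_j\}\le4\Lambda$. ■

## IV. Sampled-Data Proximal Dynamical System

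A search is now built by recursion on the dimension. For $0\le k\le n$, let

$$\delta:=\frac1{\lceil10n/c\rceil},\qquad c_k:=c-5(n-k)\delta,\qquad\gamma_k:=(\delta/4)^k.$$

Then $\delta\le1/10$, $c_k\ge c/2$, and $1/\gamma_k$ is an integer.

**Definition 3.** *Let $E$ be a $k$-dimensional affine subspace with direction space $V$, and let $(x_i,u_i)$ be a finite non-empty list of samples in $E$. A **model** of the list in $E$ is a family of vectors $f_i\in V$ such that, for all $i,j$,*

$$\|f_i\|\le\|u_i\|,\qquad\langle f_i,u_i\rangle\ge c_k\|u_i\|^2,\qquad\langle f_i-f_j,x_i-x_j\rangle\ge\|f_i-f_j\|^2.\tag{6}$$

*A **root** of the model is a point $p\in E$ such that*

$$\langle f_i,x_i-p\rangle\ge\|f_i\|^2\quad\text{for all }i.\tag{7}$$

Four facts will be used.

- The models of a given list form a convex set.
- Every model has a root, by Lemma 2 with $w_i=x_i-f_i$.
- Models and their roots restrict to sublists.
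- When $k=n$, the values $f_i=A(x_i)$ form a model, and every solution of (1) is one of its roots.

When $k<n$, a model may fail to exist. The absence of models in a hyperplane will be used as information about the normal components of models in the next dimension.

**Procedure $\mathsf{Clear}_k(E,z,R)$.** If $k=0$, take one sample at $z$ and return.

For $k\ge1$, a *sweep* with parameters $(w,a,s)$ is the following operation. Choose a $2\gamma_ks$-net $\mathcal Q$ of $B_E(w,2a)$ and a $\delta$-net $\mathcal N$ of the unit sphere of $V$. For each $(q,\tau)\in\mathcal Q\times\mathcal N$, move from $w$ to $q$, call

$$\mathsf{Clear}_{k-1}\big(E\cap(q+\tau^\perp),\,q,\,\delta s\big),$$

and move back to $w$. The procedure consists of four steps.

1. Sweep with parameters $(z,R,R/2)$. Set $w:=z$ and $a:=R$.
2. Sweep with parameters $(w,a,\gamma_ka/8)$.
3. Seek a model in $E$ of all samples taken during this call, including its subcalls. If there is none, return. Otherwise choose one, together with a root $p$. If $\|p-w\|>3a/2$, return.
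4. Move to $p$, set $w:=p$ and $a:=a/2$, and go to Step 2.

Step 3 requires only a convex quadratic feasibility problem and a system of linear inequalities.

**Proposition 1.** *Let $P:=(4/\delta)^{4n^2}$. For $0\le k\le n$, a call $\mathsf{Clear}_k(E,z,R)$ has the following properties:*

*(a) Its samples lie in $B_E(z,3R)$, and its path has length at most $(21P)^kR$.*

*(b) It either returns or succeeds.*

*(c) If it returns, no model of its samples in $E$ has a root in $B_E(z,R)$.*

*(d) If it returns, then for every model $f$ of its samples in $E$ there is an index $i$ with*

$$\langle f_i,z-x_i\rangle>\gamma_kR\|u_i\|.$$

The proof is by induction on $k$. In the next two lemmas, $k\ge1$ and Proposition 1 is assumed for $k-1$. The first lemma says that, after a sweep, no model has a segment of approximate roots of length $2s$ in the swept region.

**Lemma 4.** *Let $f$ be a model in $E$ of a list that contains the samples of a completed sweep with parameters $(w,a,s)$. For every $\xi\in B_E(w,2a)$ and every unit vector $v\in V$, some sample satisfies $\|x_i-\xi\|\le s$ and*

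$$\max_{\pm}\ \langle f_i,\xi\pm sv-x_i\rangle>2\gamma_ks\|u_i\|.\tag{8}$$

*Proof:* Write $h:=2\gamma_ks$, so that $2h=\gamma_{k-1}\delta s\le\delta s$. Choose $q\in\mathcal Q$ and $\tau\in\mathcal N$ with $\|q-\xi\|\le h$ and $\|\tau-v\|\le\delta$. Consider only the samples of the subcall associated with $(q,\tau)$. They lie in $H:=E\cap(q+\tau^\perp)$, and property (a) gives

$$\|x_i-\xi\|\le3\delta s+h\le s.$$

Suppose that (8) fails for all of them. Averaging over the two signs and replacing $\xi$ by $q$ gives

$$\langle f_i,q-x_i\rangle\le2h\|u_i\|=\gamma_{k-1}\delta s\|u_i\|.\tag{9}$$

Using the two signs separately gives

$$s|\langle f_i,v\rangle|\le(h+\|x_i-\xi\|)\|u_i\|\le4\delta s\|u_i\|.$$

Hence $|\langle f_i,\tau\rangle|\le5\delta\|u_i\|$.

Let $f_i':=f_i-\langle f_i,\tau\rangle\tau$. Then

$$\langle f_i',u_i\rangle\ge(c_k-5\delta)\|u_i\|^2=c_{k-1}\|u_i\|^2.$$

The projection does not increase norms and preserves inner products with vectors parallel to $H$. Thus $f'$ is a model in $H$, and it also satisfies (9). This contradicts property (d) for the subcall, which has center $q$ and radius $\delta s$. ■

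Two models may disagree widely at every sample. The second lemma shows that their roots must nevertheless be close.

**Lemma 5.** *Let $f$ and $f'$ be models in $E$ of a list that contains the samples of a completed sweep with parameters $(w,a,\gamma_ka/8)$. If $p\in B_E(w,a)$ is a root of $f$ and $p'$ is a root of $f'$, then $\|p-p'\|\le a/2$.*

*Proof:* Let $s:=\gamma_ka/8$ and $m:=2/\gamma_k$, so that $2sm=a/2$. By convexity,

$$f^j:=(1-j/m)f+(j/m)f',\qquad j=0,\dots,m,$$

are models. The first inequality in (6) gives

$$\|f_i^{j+1}-f_i^j\|\le\gamma_k\|u_i\|.\tag{10}$$

Choose a root $p_j$ of each $f^j$, with $p_0=p$ and $p_m=p'$. It suffices to show that consecutive roots are at distance at most $2s$.

Otherwise, let $j$ be the first index with $D:=\|p_{j+1}-p_j\|>2s$. Set $v:=(p_{j+1}-p_j)/D$ and $\xi:=p_j+sv$. Then $\|\xi-p\|\le(2j+1)s\le a/2$, so $\xi\in B_E(w,2a)$.

Consider any sample with $\|x_i-\xi\|\le s$. Since $\xi-sv=p_j$ is a root of $f^j$,

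$$\langle f_i^j,\xi-sv-x_i\rangle\le0.$$

Next, $p_{j+1}$ is a root of $f^{j+1}$, and $\|p_{j+1}-x_i\|\le(D-s)+s=D$. By (10),

$$\langle f_i^j,p_{j+1}-x_i\rangle\le\langle f_i^j-f_i^{j+1},p_{j+1}-x_i\rangle\le\gamma_kD\|u_i\|.$$

Since $\xi+sv=(1-2s/D)p_j+(2s/D)p_{j+1}$, the last two displays imply

$$\langle f_i^j,\xi+sv-x_i\rangle\le2\gamma_ks\|u_i\|.$$

Thus no such sample satisfies (8) for the model $f^j$, contrary to Lemma 4. ■

*Proof of Proposition 1:* For $k=0$, the only vector in $V$ is zero, and it violates (6). There is no model, and all four properties hold. Let $k\ge1$.

(a) Step 4 moves $w$ by at most $3a/2$ and halves $a$. Hence $\|w-z\|\le3(R-a)$ at the start of every sweep. The samples of that sweep lie within $2a+3\delta s\le3a$ of $w$, and so they lie in $B_E(z,3R)$.

A sweep makes at most

$$(1+16\gamma_k^{-2})^k(1+2/\delta)^k\le\gamma_n^{-4n}=P$$

subcalls. Each contributes length at most $(4+(21P)^{k-1})a$, including travel. The values of $a$ over all sweeps sum to at most $3R$. The moves in Step 4 and the final return contribute at most $6R$. The total length is at most

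$$\big(3P(4+(21P)^{k-1})+6\big)R\le(21P)^kR.$$

(b) If a subcall does not return, it succeeds, and so does the present call. Suppose that all subcalls return. Whenever Step 4 is reached, each sample of the latest sweep is within $9a/2$ of the chosen root $p$. By (6) and (7), $c_k\|u_i\|\le\|f_i\|\le\|x_i-p\|$. Consequently,

$$\|A(x_i)\|\le\|u_i\|\le9a/c.\tag{11}$$

If the call never returns, then $a\to0$. The path converges by (a), and its limit is a zero of $A$ by (11) and continuity.

(c) Suppose that the call returns, and that some model of all its samples has a root $\bar p\in B_E(z,R)$. By restriction, $\bar p$ is a root of a model at every execution of Step 3. In particular, a model always exists in that step.

Initially $\bar p\in B_E(w,a)$. If this holds at an execution of Step 3, Lemma 5 shows that the chosen root satisfies $\|p-\bar p\|\le a/2$. Then $\|p-w\|\le3a/2$, so Step 4 is executed, and $\bar p\in B_E(w,a)$ holds for the new $w$ and $a$. The call therefore never returns, which is a contradiction.

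(d) Suppose that the call returns, and that a model satisfies $\langle f_i,z-x_i\rangle\le\gamma_kR\|u_i\|$ for all $i$. Let $p$ be one of its roots. By (c), $\|p-z\|>R$. By (7), every point $\zeta$ of the segment $[z,p]$ satisfies

$$\langle f_i,\zeta-x_i\rangle\le\gamma_kR\|u_i\|\quad\text{for all }i.$$

Set $s=R/2$, $v=(p-z)/\|p-z\|$ and $\xi=z+sv$. Both points $\xi\pm sv$ belong to $[z,p]$. This contradicts Lemma 4 for the sweep in Step 1. ■

Problem 1 can now be answered.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\rho^2+\lambda^2L^2<1$, and let $c$ be given by (3). Then there is a fixed-time stable scheme with bound*

$$T=4\,(44n/c)^{5n^3}.$$

*In particular, for every $\rho<1$, such a scheme exists with $\lambda=(1-\rho)/(2L)$, for which $c\ge(1-\rho)^2/18$. For $\rho\ge1$, no such scheme exists for any $\lambda$.*

*Proof:* The true values of $A$ form a model in $\mathbb{R}^n$ that has every solution as a root. By Proposition 1(a)–(c), $\mathsf{Clear}_n$ is therefore a search. Since $21\le4/\delta\le44n/c$, its constant satisfies

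$$(21P)^n\le(4/\delta)^{5n^3}\le(44n/c)^{5n^3}.$$

Lemma 3 gives the scheme.

If $\ell=(1-\rho)/2$, then $\cos\theta=\sqrt{(1-\rho^2)(1-\ell^2)}-\rho\ell\ge(1-\rho)/3$. Substituting in (3) gives the stated bound on $c$.

If $\rho\ge1$, the measurement $u=0$ is admissible everywhere. The trajectory is then the same for instances with disjoint solution sets. ■

**Remark 3.** *With $g=0$, Theorem 1 applies to any equation $G(x)=0$ for which $\|G(x)-F(x)\|\le\rho\|F(x)\|$ holds with some unknown $F$ satisfying Assumption 1. Only $G$ is evaluated. It may be discontinuous, and by Remark 2 it may violate the Minty condition $\langle G(x),x-x^*\rangle\ge0$ used in [17].*

## V. Discrete-Time Implementation

The sampling points of the scheme in Theorem 1 already form an iterative method, so there is no discretization error. Their number is bounded as follows.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\epsilon>0$ and*

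$$M:=\log_2\big(2+144d/(c\epsilon)\big).$$

*One of the first $2+P^nM^{n+1}$ samples satisfies $\|u\|\le\epsilon$, and hence $\|r(x)\|\le\epsilon/(1-\rho)$.*

*Proof:* Consider the run before the first sample with $\|u\|\le\epsilon$, and assume that it is non-empty. Then $c\epsilon<R_0\le d$, so Lemma 3 starts at most $1+\log_2(2d/(c\epsilon))\le M$ searches.

Every call and subcall has radius less than $2d$. By (11), it can reach Step 4 only while $a>c\epsilon/9$. It therefore starts at most $3+\log_2(18d/(c\epsilon))\le M$ sweeps. By induction, a call of dimension $k$ takes at most $(PM)^k$ samples during this part of the run. Adding the initial sample and the sample with $\|u\|\le\epsilon$ proves the claim. ■

**Remark 4.** *If $F$ is also strongly monotone with modulus $\mu$, as in [3], then $\|J(x)-x^*\|\le\|W(x)\|/(\lambda\mu)$ in the notation of Lemma 1. Hence $\|x-x^*\|\le2(1+1/(\lambda\mu))\|r(x)\|$. Fix $n$ and $\rho<1$, and take $\lambda=(1-\rho)/(2L)$. Distance $\epsilon$ from the solution is then attained after $O(\log^{n+1}(2+Ld/(\mu\epsilon)))$ evaluations. Unlike the settling time, this count depends on the initial condition.*

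## VI. Dependence on the Dimension

For small errors, the sweeps can be replaced by ellipsoid steps. Let

$$N:=\lceil240n^2\ln(2n)\rceil,\qquad\beta:=\frac1{4N},\qquad\vartheta:=\frac{\beta}{20n},$$

and, for $0\le k\le n$, let

$$\alpha_k:=\frac12-\frac k{4n},\qquad\sigma_k:=\Big(\frac14+\frac k{2n}\Big)^{1/2}.$$

Only the direction $e:=u/\|u\|$ of each sample is retained.

**Proposition 2.** *Suppose that $\theta\le\vartheta$. For each $k$-dimensional affine subspace $E$ with direction space $V$, there is a procedure $\mathsf{Cut}_k(E,z,R)$ that samples only in $B_E(z,R)$ and has path length at most $(12N+10)R$. It either succeeds, or returns with a sample $(x,e)$ such that*

$$\langle e,z-x\rangle\ge\alpha_kR\qquad\text{or}\qquad\|\Pi_Ve\|\le\sigma_k.\tag{12}$$

The proof is given in Appendix A. The idea of controlling the length by recursing on subproblems of lower dimension and much smaller radius comes from nested convex body chasing [13], [14]. The two tests in (12) allow each level to use actual samples, so that measurement errors are not amplified through the recursion.

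**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that*

$$\arcsin\rho+\arcsin(\lambda L)\le\frac1{80nN}.$$

*Then there is a fixed-time stable scheme with bound $T=32(12N+10)=O(n^2\log2n)$ that stores $O(n^3)$ real numbers. After its first sample, it uses only the directions of the measurements and whether they vanish.*

*Proof:* The procedure $\mathsf{Cut}_n(\mathbb{R}^n,z,8R)$ is a search with radius $R$. Indeed, $\sigma_n<1$, so a returned sample must satisfy $\langle e,z-x\rangle\ge2R$. If a solution $x^*$ were within distance $R$ of $z$, then $\langle e,x^*-x\rangle\ge R$. However, monotonicity of $A$ and Lemma 1 give

$$\langle e,x^*-x\rangle\le\vartheta\|x^*-x\|\le9\vartheta R<R.$$

Lemma 3 now applies with $\Lambda=8(12N+10)$. The recursion has depth $n$, and each level stores one ellipsoid, one subspace and a fixed number of vectors and scalars. ■

The next result shows that no dimension-free bound is possible. Its proof, in Appendix B, adapts the hypercube construction of [12].

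**Proposition 3.** *Let $\rho\in(0,1)$ and $\lambda,L>0$. For every scheme, there are admissible errors and an instance with $g=0$, a strongly monotone affine $L$-Lipschitz operator $F$, and $d=1$, on which the solution is not reached before length $\sqrt n/2$ has been traveled. Under the speed bound of Definition 1, this takes time at least $\sqrt n/10$.*

## VII. Conclusions

With a suitable proximal step, solvable monotone Lipschitz MVIPs in finite dimension admit a common fixed-time stable sampled-data scheme exactly when the relative error in the residual is below one. The conditioning of the problem affects neither this threshold nor the settling-time bound. For sufficiently small errors, of inverse-polynomial size in the dimension, the settling time is polynomial.

Two questions remain open. The first is whether a polynomial settling time is possible for every fixed $\rho<1$. The second is whether directions alone suffice for all angular errors below $\pi/2$. The proof of Theorem 1 uses the approximate magnitudes in (10) and (11).

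## Appendix A: Proof of Proposition 2

The standard shallow-cut update [21, Section 3.3] is used. Let $\mathcal E$ be a $k$-dimensional ellipsoid with center $q$, and let $\omega:=\max_{p\in\mathcal E}\langle e,p-q\rangle>0$. The update with normal $e$ replaces $\mathcal E$ by the ellipsoid of least volume containing

$$\{p\in\mathcal E:\langle e,p-q\rangle\le\omega/(2k)\}.\tag{13}$$

The volume is multiplied by $3/4$ if $k=1$, and by

$$\frac{2k+1}{2k+2}\Big(1+\frac3{4(k^2-1)}\Big)^{(k-1)/2}$$

if $k\ge2$. Both factors are at most $\exp(-1/(16k))$.

*The procedure.* For $k=0$, take one sample and return it. It passes the second test in (12).

Let $k\ge1$, and assume the proposition for $k-1$. The argument uses only the monotonicity and continuity of $A$, and the bound

$$\big\|e-A(x)/\|A(x)\|\big\|\le\vartheta$$

from Lemma 1. After translating and scaling, it may thus be assumed that $z=0$, $R=1$ and $E=V$. Write $B:=B_E(0,1)$, and start with $w=0$ and $a=1$. Each *round* consists of three steps.

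1. Set $\mathcal E:=B_E(w,a)$.
2. Repeat the following while the longest semi-axis of $\mathcal E$ exceeds $a/2$. Let $q$ be the center of $\mathcal E$, and let $\tau$ be a unit vector along a longest axis.
   - If $q\notin B\cap B_E(w,a)$, choose a unit vector $e\in V$ with $\langle e,p-q\rangle\le0$ for all $p$ in that set.
   - Otherwise, move to $q':=(1-\beta a)q$, call $\mathsf{Cut}_{k-1}(E\cap(q'+\tau^\perp),q',\beta a)$, and move back to $w$. Let $(x,e)$ be the output. If it satisfies (12) for the present call, return it.
   - Update $\mathcal E$ with normal $e$.
3. Move to the center of $\mathcal E$, take it as the new $w$, and halve $a$.

Since $\|q'\|\le1-\beta a$, all samples lie in $B$. If a subcall succeeds, so does the present call.

*An invariant.* By continuity and compactness, there is $p^*\in B$ with $\langle A(p^*),x-p^*\rangle\ge0$ for all $x\in B$. Monotonicity gives

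$$\langle e,p^*-x\rangle\le\vartheta\|p^*-x\|\tag{14}$$

for every sample. Let $B_a:=(1-\vartheta a)p^*+\vartheta aB$. This ball has radius $\vartheta a$, lies in $B$ and contains $p^*$. Moreover, $B_{a/2}\subseteq B_a$.

It is claimed that $B_a\subseteq\mathcal E$ throughout. This holds initially and is preserved between rounds. It is also preserved by updates of the first kind, because $B_a\subseteq B\cap B_E(w,a)$.

Consider an update with a sample $(x,e)$ that fails both tests in (12). One has $\|x-q\|\le2\beta a$ and $\|q-p^*\|\le2a$, so $\|x-p^*\|\le3a$. By (14),

$$\langle e,p-x\rangle\le5\vartheta a\quad\text{for all }p\in B_a.\tag{15}$$

Suppose that the sample passed the first test of the subcall. Then

$$(1-\beta a)\langle e,q-x\rangle=\langle e,q'-x\rangle-\beta a\langle e,-x\rangle\ge(\alpha_{k-1}-\alpha_k)\beta a=5\vartheta a.$$

Together with (15), this gives $\langle e,p-q\rangle\le0$ on $B_a$.

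Otherwise, it passed the second test of the subcall, and

$$\langle e,\tau\rangle^2\ge\sigma_k^2-\sigma_{k-1}^2=1/(2n).$$

Hence $\omega\ge a/(2\sqrt{2n})$. Since $\beta\le1/(18n^{3/2})$, (15) gives

$$\langle e,p-q\rangle\le5\vartheta a+2\beta a\le3\beta a\le\omega/(2k)\quad\text{on }B_a.$$

In both cases $B_a$ is contained in (13), which proves the claim.

*Length.* Comparing volumes bounds the number of updates in a round by $16k^2\ln(1/\vartheta)$. Since $N\le242n^3$,

$$1/\vartheta=80nN\le19360n^4\le0.6\,(2n)^{15}.$$

A round therefore has at most $N-1$ updates and at most $N$ subcalls.

Let $\Lambda_k$ denote the worst-case length for unit radius. Each subcall contributes at most $(3+\beta\Lambda_{k-1})a$, including travel, and the values of $a$ sum to at most $2$. Since $\|w-p^*\|\le a$, the moves in Step 3 contribute at most $3$, and the final return contributes at most $2$. Thus

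$$\Lambda_k\le2N(3+\beta\Lambda_{k-1})+5=6N+5+\Lambda_{k-1}/2.$$

As $\Lambda_0=0$, it follows that $\Lambda_k\le12N+10$.

*Infinite runs.* Suppose that there are infinitely many rounds. The path then converges to $p^*$. A round without subcalls removes no point of $B\cap B_E(w,a)$, which has non-empty interior in $E$. Since $a\to0$, infinitely many rounds must contain subcalls. Hence there are samples converging to $p^*$ that fail both tests in (12).

If $A(p^*)\ne0$, let $e^*:=A(p^*)/\|A(p^*)\|$. The definition of $p^*$ gives $\Pi_Ve^*=-\nu p^*$, with $\nu\ge0$ and $\nu(1-\|p^*\|)=0$. Therefore

$$\|\Pi_Ve^*\|=\langle e^*,-p^*\rangle=\nu.$$

Passing to the limit in the two failed tests gives $\sigma_k-\vartheta\le\nu\le\alpha_k+\vartheta$. This is impossible, since $\sigma_k-\alpha_k\ge1/(4n)>2\vartheta$. Thus $A(p^*)=0$, and the call succeeds. ■

## Appendix B: Proof of Proposition 3

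Superscripts in parentheses denote coordinates. Let $x_0=0$, $b:=1/(2\sqrt n)$ and $\eta:=\rho/(4n)$. For $p\in\{-2b,2b\}^n$, define

$$F(x):=L\operatorname{diag}(\eta,\eta^2,\dots,\eta^n)(x-p).$$

The unique solution is $p$, and $d=1$.

Let $j(x)$ be the first index with $|x^{(j)}-p^{(j)}|>b$, or $n$ if there is none. For $\|x\|\le\sqrt n$, let the sensor report the first $j(x)$ coordinates of $r(x)=\lambda F(x)$ and replace the others by zero. Elsewhere, let it be exact. If $\|x\|\le\sqrt n$ and $j=j(x)<n$, the error is at most

$$2\sqrt n\,\lambda L\eta^{j+1}=\rho\lambda L\eta^jb\le\rho\|r(x)\|.$$

The sensor is therefore admissible.

For $1\le j\le n+1$, let $t_j$ be the first time at which the first $j-1$ coordinates of $x(t)$ are all within $b$ of those of $p$. Thus $t_1=0$, the times $t_j$ are non-decreasing, and the solution is not reached before $t_{n+1}$. Samples taken in the ball $\|x\|\le\sqrt n$ before $t_j$ do not depend on $p^{(j)},\dots,p^{(n)}$.

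Choose the signs of $p$ successively, and suppose that the first $j-1$ have been fixed. If the trajectory leaves that ball before $t_j$, or if $t_j=\infty$, any choice of the remaining signs proves the claim. Otherwise $x(t_j)$ is already determined, and $p^{(j)}$ can be chosen so that $|x^{(j)}(t_j)-p^{(j)}|\ge2b$. The trajectory must then travel at least $b$ between $t_j$ and $t_{j+1}$. Summing over $j$ gives length at least $nb=\sqrt n/2$. For $d=1$, the speed in Definition 1 is at most $5$, which gives the time bound. ■
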